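# The Deterministic Oracle Complexity of Two-Term Proximal Splitting, for Every Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the worst-case number of oracle calls that a deterministic algorithm needs to minimize $R(x)+H(Kx)$ to accuracy $\varepsilon$. Here $R$ is convex with domain in a ball of radius $D$, $H$ is convex and $G$-Lipschitz, and $K$ is any fixed matrix. The answer is the solution $n$ of $\sum_j\log_+\big(GD\sigma_j(K)/(n\varepsilon)\big)=n$. For $K=I$ on $\mathbb R^d$, it has order $d\log(1+GD/(d\varepsilon))$, for all $d$ and $\varepsilon$. The lower bound lets each call exactly minimize one of the two terms plus an arbitrary strongly convex function, so it covers variable metrics and Bregman steps. It also covers the subproblems of ADMM. Yet it is attained with Euclidean proximity operators and products with $K$ and $K^*$, together with auxiliary convex programs on past iterates. We also treat strongly convex $R$, up to a doubly logarithmic factor, and give bounds for distributed problems.

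## 1 Introduction

We study the convex optimization problem

$$\operatorname*{minimize}_{x\in\mathcal X}\ \ \Psi(x):=R(x)+H(Kx),\tag{1}$$

where $K:\mathcal X\to\mathcal U$ is a linear operator between finite-dimensional real Hilbert spaces, and $R$, $H$ are proper, closed and convex.

This is the nonsmooth core of the template of Condat, Malinovsky and Richtárik (2022). They obtain an ergodic $O(1/k)$ rate, and an $O(1/k^2)$ rate on the squared distance under strong convexity, with $K$ entering through its norm. They emphasize *full splitting*: $\mathrm{prox}_R$, $\mathrm{prox}_H$, $K$ and $K^*$ are called separately, and no subproblem coupling them is solved.

Two questions follow. What is the best rate for the particular finite-dimensional operator at hand? How much faster could one converge by giving up full splitting? We answer both in terms of one quantity. For an operator $T\neq0$ with singular values $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$, let $\mathcal N(T)$ be the unique $n>0$ such that

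$$\sum_j\log_+\frac{\sigma_j(T)}{n}=n,\tag{2}$$

where $\log_+=\max(\log,0)$, and let $\mathcal N(0)=0$. We write $a\asymp b$ if $1+a$ and $1+b$ are within universal constant factors.

### 1.1 Contributions

Throughout this list, $\operatorname{dom}R$ lies in a ball of radius $D$, $H$ is $G$-Lipschitz, and algorithms are deterministic.

1. **A lower bound for nonlocal oracles.** For every $K$ and $\varepsilon$, at least $\lfloor2^{-16}\mathcal N(GDK/\varepsilon)\rfloor$ calls are necessary (Theorem 1). The algorithm may know $K$ completely, and each call may solve an essentially arbitrary convex subproblem containing one of the two functions. This is our main result. The proof replaces the usual chain of hidden directions by an adversary that steers with a volumetric barrier.

2. **Optimality of full splitting.** At most $84\,\mathcal N(GDK/\varepsilon)+2$ Euclidean proximal calls suffice, with a proportional number of products with $K$ and $K^*$ (Theorem 2). So the complexity is $\asymp\mathcal N(GDK/\varepsilon)$, and there is no operator for which the stronger calls improve the worst case by more than a constant factor.

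3. **Acceleration and distribution.** If $R$ is $\mu$-strongly convex and $\varepsilon\le\mu D^2/2$, the complexity is $\mathcal N(GK/\sqrt{\mu\varepsilon})$ up to a $\log\log$ factor, which is absent for $K=I$ (Theorem 3). With $M$ nodes and identity operators on $\mathbb R^d$, our bounds match when $\varepsilon\le GD/(M^2d)$ (Theorem 4).

These results count oracle calls, not arithmetic operations. We do not prove a lower bound for randomized algorithms.

### 1.2 Related Work

For local oracles, such as subgradients, minimizing a Lipschitz convex function on a ball of $\mathbb R^d$ to high accuracy takes order $d\log(1/\varepsilon)$ calls (Nemirovski and Yudin, 1983). A recent preprint treats first-order oracles across all dimensions, using a regularized volumetric barrier for the upper bound (arXiv:2612.37288). Lower bounds for local oracles do not transfer to proximity operators, since one proximal call with a large stepsize essentially minimizes a function.

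The closest lower bound is that of Woodworth and Srebro (2016). It has order $1/\varepsilon$ for sums accessed by Euclidean proximity operators and also has a randomized version, but the dimension must grow with $1/\varepsilon$. Arjevani and Shamir (2015) allow more general local steps under a span assumption. Ouyang and Xu (2021) count products with a worst-case $K$. These arguments spend a new direction on each call, so they yield at most $O(d)$ calls. To our knowledge, no lower bound of order $d\log(1/\varepsilon)$ was known for (1), even with $K=I$ and Euclidean proximity operators.

Among upper bounds, Chambolle and Pock (2011) give $O(GD\|K\|/\varepsilon)$ iterations. Soleymani, Farina and Jaillet (2026) combine resolvents with cutting planes and need $O(d\log(d/\varepsilon))$ calls. Liu et al. (2023) exploit spectral decay for quadratic and Hessian-smooth objectives. Karmarkar, O'Carroll and Sidford (2025) bound the number of matrix–vector products by Schatten norms, with unrestricted access to the composite terms.

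Our algorithm builds on known ideas:

- Its proximal step is the first half of the iteration of Combettes and Pesquet (2012). We use it to produce a separating halfspace, as in Solodov and Tseng (1996) and in projective splitting (Eckstein and Svaiter, 2008).
- Its localization step regularizes the inscribed ellipsoid method (Tarasov, Khachiyan and Erlikh, 1988) with the objective of confidence-weighted learning (Crammer, Dredze and Pereira, 2008).
- Its stopping test is an accuracy certificate (Nemirovski, Onn and Rothblum, 2010).

The barrier used by our adversary was introduced by Vaidya (1996) to design algorithms.

### 1.3 Organization of the paper

Section 2 presents the oracle model, the algorithm and the complexity bounds. Section 3 covers the distributed case and Section 4 gives examples. The lemmas behind the lower and upper bounds are proved in Sections 5 and 6.

## 2 Minimization of 2 Functions with a Linear Operator

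**Assumption 1.** The domain of $R$ is contained in $\{x:\|x\|\le D\}$, and $H$ is $G$-Lipschitz on $\mathcal U$.

A minimizer $x^\star$ then exists. We call $\hat x$ an *$\varepsilon$-solution* if $\Psi(\hat x)-\Psi(x^\star)<\varepsilon$.

By (2), $\mathcal N$ is nondecreasing in each singular value, $\mathcal N(T)\le\|T\|$, and $\mathcal N(\theta T)\le\theta\mathcal N(T)$ for $\theta\ge1$. Moreover, $z=\mathcal N(\kappa I_d)/d$ solves $ze^z=\kappa/d$. Since $e^z-1\le ze^z\le e^{2z}-1$,

$$\tfrac12\,d\log(1+\kappa/d)\le\mathcal N(\kappa I_d)\le d\log(1+\kappa/d).\tag{3}$$

### 2.1 The Oracle Model

An algorithm knows $K,D,G,\varepsilon$ and may perform any computation. It learns about $J\in\{R,H\}$ through queries.

A *query* is a set $\Gamma$ of pairs that meets the graph of $\partial J$ for every admissible $J$. The oracle returns one pair $(y,g)\in\Gamma$ with $g\in\partial J(y)$, and the value $J(y)$. The algorithm must succeed whichever valid pair is returned. Particular cases are the following.

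1. The set $\{(y,g):y+\gamma g=z\}$ gives $\mathrm{prox}_{\gamma J}(z)$ and $\mathrm{prox}_{J^*/\gamma}(z/\gamma)$, for any $\gamma>0$.
2. The set $\{(y,g):-g\in\partial\varphi(y)\}$ gives a minimizer of $J+\varphi$. For $R$, the function $\varphi$ can be any finite convex function, for instance the ADMM term $\frac\rho2\|K\cdot-z\|^2$. For $H$, it can be any proper closed convex function of superlinear growth.
3. The set $\{(Kx,u):-K^*u\in\partial\varphi(x)\}$, with $\varphi$ strongly convex, gives the minimizer of $H\circ K+\varphi$. This includes $\mathrm{prox}_{H\circ K}$ in any metric.
4. The set $\{y\}\times\mathcal U$ gives the value and a subgradient of $H$ at $y$.

### 2.2 The Ellipsoidal Splitting Algorithm

The algorithm also accepts a convex $L_F$-smooth term $F$ added to (1). Given an initial point $x^0$, replace $F,R,H,K$ by

$$\tfrac1\varepsilon F(x^0+D\,\cdot),\qquad\tfrac1\varepsilon R(x^0+D\,\cdot),\qquad\tfrac1\varepsilon H\big(Kx^0+\tfrac\varepsilon G\,\cdot\big),\qquad\tfrac{GD}\varepsilon K.\tag{4}$$

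This maps queries to queries and proximal calls to proximal calls, and it reduces to $x^0=0$ and $D=G=\varepsilon=1$. We state the algorithm in these units.

On $\mathcal W=\mathcal X\times\mathcal U$, let $\mathcal B$ be the product of the two unit balls and let $S(x,u)=(K^*u,-Kx)$. For $c\in\mathcal W$ and a symmetric operator $Z\succ0$ on $\mathcal W$, set

$$\Phi(c,Z)=\tfrac12\|c\|^2+\tfrac12\operatorname{tr}(Z^2-I)-\log\det Z.$$

> **Ellipsoidal Splitting Algorithm** ($F+R+H\circ K$)
>
> **Input:** $n>0$ with $n\ge L_F$. **Initialize:** $c^1:=0$. **For** $k=1,2,\ldots$:
>
> 1. $w^k=(\tilde x^k,\tilde u^k):=c^k/\sqrt n$
> 2. $x^k:=\mathrm{prox}_{R/n}\big(\tilde x^k-\frac1n(\nabla F(\tilde x^k)+K^*\tilde u^k)\big)$
> 3. $u^k:=\mathrm{prox}_{H^*/n}\big(\tilde u^k+\frac1nK\tilde x^k\big)$
> 4. $e^k:=w^k-(x^k,u^k)$, $\ g^k:=ne^k-Se^k$, $\ \psi_k:=\langle g^k,w^k-\cdot\,\rangle-\frac n2\|e^k\|^2$
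> 5. If some convex weights $\theta_i$ satisfy $\max_{\mathcal B}\sum_{i\le k}\theta_i\psi_i<1$, return $\sum_{i\le k}\theta_ix^i$
> 6. $(c^{k+1},Z^{k+1}):=\arg\min\big\{\Phi(c,Z):\langle g^i,c^i-c\rangle\ge\|Zg^i\|\text{ for all }i\le k\big\}$

Steps 5 and 6 are convex programs, which we assume are solved exactly. They make no call to $F$, $R$, $H$ or $K$. By (8) below, they reduce to $O(k^2)$ variables and need only inner products of vectors already computed.

### 2.3 Complexity Analysis

**Theorem 1 (lower bound).** *Fix any $K$ and $D,G,\varepsilon>0$. Every deterministic algorithm that finds an $\varepsilon$-solution of (1) for all $R,H$ satisfying Assumption 1 makes, in the worst case, at least*

$$\big\lfloor2^{-16}\,\mathcal N(GDK/\varepsilon)\big\rfloor$$

*queries.*

*Proof.* Normalize by (4) with $x^0=0$. Let $N=\lfloor2^{-16}\mathcal N(K)\rfloor$, which we may assume positive, and set

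$$\lambda_j=\log_+\frac{\sigma_j(K)}{2^{16}N}.\tag{5}$$

By (2), $\sum_j\lambda_j\ge\mathcal N(K)\ge80N$. The adversary of Section 5 therefore survives $N$ rounds, by Lemma 2 if $\lambda_1>10N$ and by Lemma 3 otherwise. By Lemma 1, $N-1$ queries do not suffice. ∎

**Remark 1.** The hard $H$ is polyhedral, and the hard $R$ is a polyhedral function restricted to the ball. Every $R$ used in the proof is the restriction to the ball of a finite convex function. So the bound also holds if subgradients of $R$ can be requested there.

**Theorem 2 (upper bound with full splitting).** *Suppose that $H$ is $G$-Lipschitz and that $F+R+H\circ K$ has a minimizer within distance $D$ of $x^0$. Run the algorithm on (4) with $n\ge L_FD^2/\varepsilon$. It is well defined, and any point it returns is an $\varepsilon$-solution after undoing (4). If also $n\ge\mathcal N(GDK/\varepsilon)$, it stops within $42n+1$ iterations.*

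The proof is in Section 6. Each iteration calls $\nabla F$, $\mathrm{prox}_R$ and $\mathrm{prox}_H$ once, and $K$ and $K^*$ twice. With $F=0$, Theorems 1 and 2 show that under Assumption 1,

$$\boxed{\ \text{the deterministic complexity of (1) is }\asymp\mathcal N(GDK/\varepsilon).\ }$$

The spectrum need not be known. Start from $n=\max(1,L_FD^2/\varepsilon)$, and restart with $2n$ whenever a run exceeds $42n+1$ iterations. This costs a constant factor. We do not claim that the dependence on $L_F$ is optimal.

**Theorem 3 (strongly convex case).** *In addition to Assumption 1, let $R$ be $\mu$-strongly convex, with $\mu$ known and $\varepsilon\le\mu D^2/2$. Set $T=GK/\sqrt{\mu\varepsilon}$.*

*(i) Every deterministic algorithm needs at least $\lfloor2^{-17}\mathcal N(T)\rfloor$ queries in the worst case to find an $\varepsilon$-solution of (1).*

*(ii) With restarts, the Ellipsoidal Splitting Algorithm finds one in $O\big((1+\mathcal N(T))\log\log(16+\|T\|)\big)$ iterations.*

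*(iii) If $K=I_d$, the complexity is $\asymp d\log\big(1+G/(d\sqrt{\mu\varepsilon})\big)$, and full splitting attains it.*

*Proof.* Let $\delta=\sqrt{2\varepsilon/\mu}\le D$.

(i) Take $R_0$ with domain in the ball of radius $\delta$, and let $R=R_0+\frac\mu2\|\cdot\|^2$. A query $\Gamma$ to $R$ amounts to the query $\{(y,g-\mu y):(y,g)\in\Gamma\}$ to $R_0$. An $\varepsilon$-solution for $R$ is a $2\varepsilon$-solution for $R_0$. Apply Theorem 1, noting that $G\delta K/(2\varepsilon)=T/\sqrt2$.

(ii) Let $x_R$ minimize $R$. Strong convexity gives $\|x^\star-x_R\|\le G\|K\|/\mu$ and $\|\mathrm{prox}_{\gamma R}(0)-x_R\|\le D/(1+\gamma\mu)$. So one call with large $\gamma$ yields a point within $\rho\delta$ of $x^\star$, where $\rho=\max(1,\|T\|)$.

From any point within $\rho\delta$ of $x^\star$, Theorem 2 with accuracy $\rho_+^2\varepsilon$ yields a point within $\rho_+\delta$. This stage takes $O\big(1+\mathcal N(\sqrt2\rho\rho_+^{-2}T)\big)$ iterations. Choose $\rho_+=\sqrt\rho$ while $\rho>2$, and finish with $\rho_+=1$.

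(iii) Let $\kappa=\|T\|$ and $\rho_*=\max(1,\kappa/d)$. Choose $\rho_+=\rho/2$ while $\rho>2\rho_*$. Each such stage costs $O(\kappa/\rho)$, for a total of $O(\min(\kappa,d))$. By (3), a last stage with $\rho_+=1$ costs $O\big(1+d\log(1+3\rho_*\kappa/d)\big)$. Finally, $1+3\rho_*\kappa/d\le(1+\kappa/d)^3$. ∎

We do not know whether the $\log\log$ factor can be removed for every $K$.

## 3 Distributed Proximal Algorithms

Consider now a master holding $R$, and $M$ nodes holding the other terms of

$$\operatorname*{minimize}_{x\in\mathcal X}\ \ R(x)+\frac1M\sum_{m=1}^MH_m(K_mx).\tag{6}$$

As in the lifting of Condat, Malinovsky and Richtárik (2022) with uniform weights, equip $\widehat{\mathcal U}=\prod_m\mathcal U_m$ with the inner product $\frac1M\sum_m\langle u_m,u_m'\rangle$. Set $\widehat Kx=(K_mx)_m$ and $\widehat H(y)=\frac1M\sum_mH_m(y_m)$. Then (6) is an instance of (1), $\mathrm{prox}_{\widehat H}$ acts blockwise, and $\widehat K^*\widehat K=\frac1M\sum_mK_m^*K_m$.

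Each node stores its own block of the vectors $g^i$, and the master performs Steps 5 and 6 from inner products. At iteration $k$, each link carries $O(1)$ vectors of $\mathcal X$ and $O(k)$ scalars.

**Theorem 4 (distributed case).** *Let $\operatorname{dom}R$ lie in the ball of radius $D$, and let every $H_m$ be $G$-Lipschitz.*

*(i) The distributed algorithm finds an $\varepsilon$-solution of (6) within $42\,\mathcal N(GD\widehat K/\varepsilon)+1$ iterations.*

*(ii) Every deterministic algorithm that makes at most one query per function and per iteration needs, in the worst case, at least $\frac12\max_m\lfloor2^{-16}\mathcal N(GDK_m/(M\varepsilon))\rfloor$ iterations.*

*If $K_m\equiv I_d$ and $\varepsilon\le GD/(M^2d)$, both bounds are $\asymp d\log(1+GD/(d\varepsilon))$.*

*Proof.* By the Cauchy–Schwarz inequality, $\widehat H$ is $G$-Lipschitz, so (i) follows from Theorem 2. For (ii), set all node functions except $H_m$ to zero and apply Theorem 1 to $H_m/M$. For the last claim, let $z=GD/(d\varepsilon)\ge M^2$. Then $\log(1+z/M)\ge\log(1+\sqrt z)\ge\frac12\log(1+z)$, and (3) applies. ∎

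## 4 Examples

**The rate for a general operator.** Define

$$\bar\sigma_n(K)=\max_{j\ge1}\ e^{-n/j}\big(\sigma_1(K)\cdots\sigma_j(K)\big)^{1/j}.$$

Equation (2) is equivalent to $\bar\sigma_n(T)=n$. So, under Assumption 1, the best worst-case error after $k\ge3$ queries lies between the values of

$$GD\,\bar\sigma_n(K)/n$$

at $n=2^{16}(k+1)$ and at $n=(k-2)/84$. Up to a universal factor, $\bar\sigma_n(K)$ is an entropy number: the radius needed to cover the image of the unit ball with about $e^n$ balls (Gordon, König and Schütt, 1987). It takes the place of $\|K\|$ in the classical rate $GD\|K\|/k$.

**The Douglas–Rachford setting.** For $K=I_d$, the complexity is $\asymp d\log(1+GD/(d\varepsilon))$. The rate $GD/k$ is optimal up to $k$ of order $d$. Beyond that, the optimal error is $(GD/d)e^{-\Theta(k/d)}$.

**Finite differences.** Let $K$ be the discrete gradient of a square image with $d\ge4$ pixels. The eigenvalues of $K^*K$ lie in $[0,8]$ and have mean at least $2$, so at least $d/7$ singular values are at least $1$. The complexity therefore has the same order as for $I_d$, even if linear systems in $K^*K$ are free. This statement concerns the worst $R$ and $H$, not the total variation in particular.

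**Smoothing operators.** Let $\sigma_j(K)=j^{-\alpha}$ for $j\le d$, with $\alpha>0$, and suppose that $\nu=(GD/\varepsilon)^{1/(1+\alpha)}$ lies in $[1,d]$. Evaluating the left side of (2) at $\nu/e$ and at $\nu$ gives $\nu/e\le\mathcal N(GDK/\varepsilon)\le\max(1,\alpha)\nu$. In this range the optimal rate is $k^{-1-\alpha}$.

## 5 Derivation of the Lower Bound

In this section $D=G=\varepsilon=1$ and $\sigma_j=\sigma_j(K)$.

### 5.1 Reduction to a Game

Fix $r\le\operatorname{rank}K$. Restrict $x$ and $u$ to the spans of the first $r$ right and left singular vectors of $K$, both identified with $\mathbb R^r$. For $p=(x,t)$ and $q=(u,a)$ in $\mathbb R^{r+1}$, let

$$\pi(p,q)=t+a-\langle u,Kx\rangle=t+a-\sum_{j\le r}\sigma_jx_ju_j.$$

The point $p$ is a candidate solution, with $H(Kx)=t=-R(x)$. The point $q$ is a candidate certificate, consisting of the minorants

$$m^H_q=\langle u,\cdot\rangle-a\ \text{ on }\mathcal U,\qquad m^R_q=a-\langle u,K\,\cdot\rangle\ \text{ on }\mathcal X.$$

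They satisfy $m_q^H(Kx)=t-\pi(p,q)$ and $m_q^R(x)=-t+\pi(p,q)$. Thus $H$ can accommodate many candidates at once where $\pi$ is positive, and $R$ where $\pi$ is negative. This suggests the following game.

Initially, $P=Q=\{(x,t)\in\mathbb R^{r+1}:\|x\|\le1\}$. Each round has three moves.

1. The player announces a sign $\varsigma\in\{+1,-1\}$.
2. The adversary chooses nonempty compact sets $A\subset P$ and $B\subset Q$ such that $\varsigma\pi\ge1$ on $A\times B$.
3. The player chooses nonconstant affine functions $f$ and $f'$, called *cuts*, with $f\ge0$ on $A$ and $f'\ge0$ on $B$. Then $P$ is replaced by $P\cap\{f\ge0\}$, and $Q$ by $Q\cap\{f'\ge0\}$.

The adversary *survives $N$ rounds* if, against every player, it can play them all and $\pi$ has a zero in $P\times Q$ at the end.

**Lemma 1 (reduction).** *Suppose that the adversary survives $N$ rounds. Then every deterministic algorithm making at most $N-1$ queries has error at least $1$ on some instance satisfying Assumption 1.*

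*Proof.* Once the algorithm has output $\hat x$, append the query $\{K\hat x\}\times\mathcal U$ to $H$, and repeat it until there are $N$ queries. We play one round per query, with $\varsigma=+1$ for $H$ and $\varsigma=-1$ for $R$.

Record the $i$-th answer as the point $y_i$ and the affine function $\ell_i=J(y_i)+\langle g_i,\cdot-y_i\rangle$. Its cuts are

$$\begin{aligned}
&f(p)=t-\ell_i(Kx),&&f'(q)=\ell_i(y_i)-m^H_q(y_i)-1&&\text{if }J=H,\\
&f(p)=-t-\ell_i(x),&&f'(q)=\ell_i(y_i)-m^R_q(y_i)&&\text{if }J=R.
\end{aligned}$$

They are nonconstant, since $t$ and $a$ have coefficient $\pm1$. Let $\ell^H$ and $\ell^R$ be the maxima of the functions $\ell_i$ recorded so far for $H$ and for $R$, with $\max\emptyset=-\infty$. Let $\imath$ be the indicator function of the unit ball of $\mathcal X$. Given the adversary's sets $A$ and $B$, answer the query using the provisional function

$$\widetilde H=\max\Big(\ell^H,\ 1+\max_{q\in B}m^H_q\Big)\qquad\text{or}\qquad\widetilde R=\imath+\max\Big(\ell^R,\ \max_{q\in B}m_q^R\Big).$$

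Three facts follow by induction.

- *The provisional function is admissible.* All slopes in $\widetilde H$ have norm at most $1$, and $\operatorname{dom}\widetilde R$ is the unit ball. So the query has an answer.
- *It reproduces the earlier answers for the same function.* These are all valid for the previous provisional function, so $\ell_j(y_i)\le\ell_i(y_i)$. Since $B\subset Q$, the added pieces are also at most $\ell_i(y_i)$ at $y_i$. So $\ell_i$ is still a minorant that is exact at $y_i$.
- *The new cuts are legal.* By construction, $f'\ge0$ on $B$. For $(x,t)\in A$, the conditions $A\subset P$ and $\varsigma\pi\ge1$ give $\widetilde H(Kx)\le t$, respectively $\widetilde R(x)\le-t$. The new $\ell_i$ is a minorant, so $f\ge0$ on $A$.

At the end, take $p=(x,t)\in P$ and $q\in Q$ with $\pi(p,q)=0$, and define

$$H=\max(\ell^H,m^H_q),\qquad R=\imath+\max(\ell^R,m^R_q).$$

As above, these functions are admissible and reproduce every answer. We have $H(Kx)=t$ and $R(x)=-t$, so $\min\Psi\le0$. The cut from the appended query gives $H(K\hat x)\ge m^H_q(K\hat x)+1$. Hence $\Psi(\hat x)\ge m^R_q(\hat x)+m^H_q(K\hat x)+1=1$. ∎

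### 5.2 One Large Singular Value

**Lemma 2.** *If $\sigma_1\ge e^{10N}$, the adversary survives $N$ rounds with $r=1$.*

*Proof.* We maintain affine coordinates $(\xi,\theta)$ for $p$ and $(\zeta,\alpha)$ for $q$, and a number $s>0$, such that $P$ and $Q$ both contain $[-1,1]^2$ and

$$\pm\pi=s(\theta+\alpha-\xi\zeta).$$

Initially $s=\sigma_1$. Negating $\xi,\theta,\alpha$ switches the sign, so we may take it to be $\varsigma$.

Suppose that $s\ge128$. With $Y=\{0,\pm\frac14,\pm\frac12\}$, play

$$A=\{(y,\tfrac12y^2+\tfrac1s):y\in Y\},\qquad B=\{(y',\tfrac12y'^2):y'\in Y\}.$$

On $A\times B$ we have $\varsigma\pi=1+\frac s2(y-y')^2\ge1$.

Normalize the cut as $f=c_0+c_1\xi+c_2\theta$ with $|c_1|+|c_2|=1$. Suppose that $0\le f<\frac1{64}$ at three points of $A$, with parameters $y_1<y_2<y_3$. Divided differences give $|c_1+c_2(y_i+y_{i+1})/2|<\frac1{16}$ for $i=1,2$. Since $y_3-y_1\ge\frac12$, this forces $|c_2|<\frac12$ and then $|c_1|<\frac5{16}$, a contradiction.

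The same holds for $f'$. Each cut thus excludes at most two of the five parameters, and for some $y\in Y$ both cuts are at least $\frac1{64}$. With $\rho=\frac1{128}$, the new $P$ and $Q$ both contain $(y,\frac12y^2)+[-\rho,\rho]^2$. Introduce new coordinates by

$$\xi=y+\rho\xi_+,\qquad\theta=\tfrac12y^2+\rho y\xi_++\rho^2\theta_+,$$

and likewise for $(\zeta,\alpha)$. Then $\theta+\alpha-\xi\zeta=\rho^2(\theta_++\alpha_+-\xi_+\zeta_+)$, so the invariant holds with $2^{-14}s$ in place of $s$. Since $e^{10}>2^{14}$, all $N$ rounds can be played. At the end, $\pi$ vanishes at the origin of the coordinates. ∎

### 5.3 Many Singular Values

The adversary now keeps a pair $(p,q)$ with $\pi(p,q)=0$. In each round it uses the bilinear part of $\pi$ to move to the requested sign, accepts the cuts, and returns to $\pi=0$ along directions that leave the new cuts unchanged. On average, a round costs only a constant factor in volume, whatever the dimension.

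**Lemma 3.** *Define $\lambda_j$ by (5). If $\lambda_1\le10N$ and $\sum_j\lambda_j\ge80N$, the adversary survives $N$ rounds with $r=\#\{j:\lambda_j>0\}$.*

*Proof.* The hypotheses imply $r\ge8$. Set

$$\beta=512N,\qquad\omega_0=\sigma_1/\beta,\qquad\Lambda_0=\operatorname{diag}(\beta I_r,\omega_0^{-2}).$$

Then $\lambda_j=\log(\sigma_j/(128\beta))$ for $j\le r$.

**The state.** The adversary keeps points $p=(x,t)$ and $q=(u,a)$ at which all their respective cuts are positive, and matrices $\Lambda,\Lambda'\succeq\Lambda_0$. Initially $p=q=0$ and $\Lambda=\Lambda'=\Lambda_0$. Summing over past cuts, define

$$E=\Lambda+\sum_f\frac{\nabla f\,\nabla f^\top}{f(p)^2},\qquad E'=\Lambda'+\sum_{f'}\frac{\nabla f'\,\nabla f'^\top}{f'(q)^2},$$

and the potential

$$V=\frac12\log\frac{\det E\,\det E'}{(\det\Lambda_0)^2}+\beta\big(\|x\|^2+\|u\|^2\big).$$

Both terms of $V$ are nonnegative. Write $\|h\|_E^2=h^\top Eh$, and expand

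$$\pi(p+h,q+h')=\pi(p,q)+\langle b,h\rangle+\langle b',h'\rangle+\Pi(h,h').$$

The bilinear form $\Pi$ is fixed and has rank $r$. Let $\tau_1\ge\cdots\ge\tau_r>0$ be its singular values for the norms $\|\cdot\|_E$ and $\|\cdot\|_{E'}$. The *size* of the state is

$$\omega=\max\big(\tau_1,\ \|b\|_{E^{-1}},\ \|b'\|_{E'^{-1}}\big).$$

Initially $\omega=\omega_0$ and $V=0$. We use two facts.

**Fact A (volume).** *Every state satisfies $\omega^{r+2}\ge e^{-V}\omega_0^2\prod_{j\le r}(\sigma_j/\beta)$.*

Let $E_\bullet$ and $E'_\bullet$ be the last diagonal entries of $E$ and $E'$. The leading $r\times r$ block of $E^{-1}$ has determinant $E_\bullet/\det E$, and likewise for $E'$. Hence

$$\omega^r\ge\prod_{j\le r}\tau_j=\Big(\frac{E_\bullet E'_\bullet}{\det E\,\det E'}\Big)^{1/2}\prod_{j\le r}\sigma_j.$$

The last entries of $b$ and $b'$ equal $1$, so $E_\bullet,E'_\bullet\ge\omega^{-2}$ by the Cauchy–Schwarz inequality. Finally, $(\det E\det E')^{1/2}\le e^V\beta^r\omega_0^{-2}$.

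**Fact B (moves).** *Let $\|h\|_E,\|h'\|_{E'}\le\rho\le\frac12$. Moving $(p,q)$ by $(h,h')$ keeps all cuts positive. It replaces $E$ by a matrix between $(1+\rho)^{-2}E$ and $(1-\rho)^{-2}E$, and likewise for $E'$. One of the two moves $\pm(h,h')$ increases $V$ by at most $8\rho^2$.*

The relative changes $\delta_f=\langle\nabla f,h\rangle/f(p)$ satisfy $h^\top\Lambda h+\sum_f\delta_f^2=\|h\|_E^2$. In particular $|\delta_f|\le\rho$, which gives the first two claims. Put $\chi_f=\|\nabla f\|^2_{E^{-1}}/f(p)^2\in[0,1]$. By concavity, $\frac12\log\det E$ increases by at most

$$\frac12\sum_f\chi_f\big((1+\delta_f)^{-2}-1\big)\le-\sum_f\chi_f\delta_f+4\sum_f\delta_f^2.$$

The increase of $\beta\|x\|^2$ is at most a linear function of $h$ plus $h^\top\Lambda h$. So the increase of $V$ is at most a linear function of $(h,h')$ plus $4\|h\|_E^2+4\|h'\|_{E'}^2$. One sign makes the linear part nonpositive.

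**The invariant.** We show that after $k\le N$ rounds, $p\in P$, $q\in Q$, $\pi(p,q)=0$, and

$$V\le20k+8\log(\omega_0/\omega).\tag{7}$$

Assume this for some $k<N$. Let $\omega$ be the current size, and set $s=\tau_7\le\omega$.

*Step 1: trim.* Take orthonormal singular vectors $h_i$, $h_i'$ of $\Pi$ for the two norms. Add $\sum_{i\le6}(\tau_i^2/s^2-1)(Eh_i)(Eh_i)^\top$ to $\Lambda$. The seven largest singular values now equal $s$, and $V$ has increased by at most $6\log(\omega/s)$. There is thus a seven-dimensional space of pairs $(h,h')$ on which

$$\|h\|_E=\|h'\|_{E'},\qquad\Pi(h,h')=s\|h\|_E^2.$$

Let $\mathcal S$ be its subspace where $\langle b,h\rangle=\langle b',h'\rangle=0$, so that $\dim\mathcal S\ge5$.

Next add $bb^\top/s^2$ to $\Lambda$ and $b'b'^\top/s^2$ to $\Lambda'$. This leaves the norms on $\mathcal S$ unchanged, brings the size to at most $s$, and increases $V$ by at most $\log2+2\log(\omega/s)$. For the rest of the round, $E$ and $E'$ denote these trimmed matrices at $(p,q)$.

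By (7), we now have $V\le20N+8(\lambda_1-z)$, where $z=\log(s/128)$. Fact A gives $(r+2)z\ge2\lambda_1+\sum_j\lambda_j-V$, and therefore

$$(r-6)z\ge\sum_j\lambda_j-6\lambda_1-20N\ge0.$$

So $s\ge128$. It follows that $V\le100N$, and hence $\|x\|,\|u\|\le\frac12$. Since $E\succeq\Lambda_0$, Fact B shows that $P$ contains the $E$-ball of radius $\frac12$ around $p$. The same holds for $Q$ and $q$.

*Step 2: move to the requested sign.* Choose $(h,h')\in\mathcal S$ with both norms equal to $\frac18$, and multiply $h'$ by $\varsigma$. Negate both vectors if Fact B requires it, and move to $(p_1,q_1)=(p+h,q+h')$. Then $\varsigma\pi(p_1,q_1)=s/64$, and $V$ increases by at most $\frac18$.

With $\rho=\frac1{384}$, play

$$A=\{p_1+v:\|v\|_E\le\rho\},\qquad B=\{q_1+v':\|v'\|_{E'}\le\rho\}.$$

These sets lie in $P$ and $Q$. On $A\times B$, the function $\pi$ differs from $\pi(p_1,q_1)$ by

$$\langle b,v\rangle+\langle b',v'\rangle+\Pi(v,h')+\Pi(h,v')+\Pi(v,v').$$

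This has absolute value at most $s(2\rho+\rho/4+\rho^2)\le s/128$. So $\varsigma\pi\ge s/128\ge1$ on $A\times B$, as required.

*Step 3: accept the cuts.* Since $f\ge0$ on $A$, we have $f(p_1)\ge\rho\|\nabla f\|_{E^{-1}}>0$. The matrix at $p_1$ is at least $(8/9)^2E$. Adding the cut therefore multiplies its determinant by at most $1+432^2$. The same holds for $f'$, so $V$ increases by at most $\log(1+432^2)<12.2$.

*Step 4: return to $\pi=0$.* Since $\dim\mathcal S\ge5$, there is $(g,g')\in\mathcal S$, with both norms equal to $\frac18$, such that

$$\Pi(g,h')=\Pi(h,g')=\langle\nabla f,g\rangle=\langle\nabla f',g'\rangle=0.$$

Multiply $g'$ by $-\varsigma$. Then $\pi(p_1+g,q_1+g')=0$, and this remains true if both vectors are negated. The new cuts do not contribute to the norms of $g$ and $g'$ at $(p_1,q_1)$, so these norms are at most $\frac17$. With the sign given by Fact B, this move increases $V$ by at most $\frac8{49}$.

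*Accounting.* The total displacements have norm at most $\frac14$ for $E$ and $E'$. So the new points lie in the updated $P$ and $Q$, with all cuts positive. The new matrices are at least $(4/5)^2E$ and $(4/5)^2E'$. The new linear coefficient $b+\Pi(\cdot,h'+g')$ has $E^{-1}$-norm at most $5s/4$, and likewise for $b'$. Hence the new size satisfies $\omega_+\le(5/4)^2s\le2s$.

Over the whole round, $V$ has increased by at most

$$14+8\log(\omega/s)\le20+8\log(\omega/\omega_+).$$

This proves (7) for $k+1$. ∎

## 6 Derivation of the Upper Bound

### 6.1 The Localization Step

**Lemma 4.** *Suppose that $g^1,\ldots,g^k$ are nonzero and that the program in Step 6 is feasible at iteration $k$. Then it has a unique solution, and its value is at least $k/14$.*

*Proof.* The function $\Phi$ is strictly convex with compact sublevel sets, and its unconstrained minimum is $\Phi(0,I)=0$. It remains to show that each new constraint raises the value by at least $\frac1{14}$.

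Let $(c,Z)$ and $(c',Z')$ be the solutions with $k-1$ and $k$ constraints, so that $c=c^k$. Halving $Z$ gives a Slater point, so there are multipliers $\nu_i\ge0$ for $i<k$. Stationarity in $Z$ reads $ZX+XZ=0$, where $X=I-Z^{-2}+\sum_{i<k}\nu_ig^ig^{i\top}/\|Zg^i\|$, and this forces $X=0$. With $v_i=Zg^i/\|Zg^i\|$ and $\alpha_i=\nu_i\|Zg^i\|$, the optimality conditions become

$$c=-\sum_{i<k}\nu_ig^i,\qquad Z^2+\sum_{i<k}\alpha_iv_iv_i^\top=I.\tag{8}$$

In particular, $c$ lies in the span of the $g^i$, and $Z$ is the identity on its orthogonal complement. Below, sums run over the indices with $\nu_i>0$, whose constraints are active.

Put $z=Z^{-1}(c-c')$ and $I+Y=(Z^{-1}Z'^2Z^{-1})^{1/2}$. Then $\|Z'g^i\|\ge\|Zg^i\|(1+\langle v_i,Yv_i\rangle)$. Feasibility of $(c',Z')$ gives, for the active constraints and for the new one,

$$s_i:=\langle v_i,z\rangle-\langle v_i,Yv_i\rangle\ge0,\qquad\langle v_k,z\rangle\ge1+\langle v_k,Yv_k\rangle.$$

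Let $a=\|Zz\|$, $b=\sum\alpha_is_i$, and let $y$ be the Frobenius norm of $Y$. By (8) and the Cauchy–Schwarz inequality,

$$\langle v_k,z\rangle=\langle Zv_k,Zz\rangle+\sum\alpha_i\langle v_k,v_i\rangle\big(s_i+\langle v_i,Yv_i\rangle\big)\le a+b+y.$$

Hence $a+b+2y\ge1$.

Equation (8) also gives $\langle c,c'-c\rangle=b+\operatorname{tr}((I-Z^2)Y)$. So the increase in value is

$$\Delta=b+\frac{a^2}2+\frac12\operatorname{tr}(Z^2Y^2)+\operatorname{tr}Y-\log\det(I+Y)\ \ge\ b+\frac{a^2}2+\frac{y^2}{2(1+y)},$$

where we used $t-\log(1+t)\ge t^2/(2(1+|t|))$ for $t>-1$. If $y\ge\frac12$, then $\Delta\ge\frac1{12}$. Otherwise,

$$\frac17\le\frac{a+b+2y}7\le\Big(\frac{a^2}2+\frac1{98}\Big)+b+\Big(\frac{y^2}3+\frac3{49}\Big)\le\Delta+\frac1{14}.\qquad∎$$

### 6.2 Proof of Theorem 2

Work in the units (4), and let $\mathcal L(x,u)=F(x)+R(x)+\langle Kx,u\rangle-H^*(u)$. Take $w=(x,u)$ with $x\in\operatorname{dom}R$ and $u\in\operatorname{dom}H^*$. Convexity and smoothness give

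$$F(x^k)-F(x)\le\langle\nabla F(\tilde x^k),x^k-x\rangle+\tfrac{L_F}2\|e^k\|^2.$$

Adding the subgradient inequalities from Steps 2 and 3, we obtain

$$\mathcal L(x^k,u)-\mathcal L(x,u^k)\le\langle g^k,w^k-e^k-w\rangle+\tfrac{L_F}2\|e^k\|^2\le\psi_k(w).$$

The last inequality holds because $n\ge L_F$ and $S$ is skew, so that $\langle g^k,e^k\rangle=n\|e^k\|^2$.

Suppose that the test in Step 5 succeeds. Average these inequalities with the weights $\theta_i$, take $x=x^\star$, and maximize over $u\in\operatorname{dom}H^*$, which lies in the unit ball. Each $\mathcal L(x^\star,u^i)$ is at most the optimal value, so the returned point has error less than $1$.

Suppose instead that the test fails at iteration $k$. By the minimax theorem, some $w\in\mathcal B$ satisfies $\psi_i(w)\ge1$ for all $i\le k$. Then $g^i\ne0$ and

$$\langle g^i,c^i-\sqrt n\,w\rangle\ge\sqrt n\Big(1+\frac n2\|e^i\|^2\Big)\ge\sqrt2\,n\|e^i\|.$$

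Define $\bar Z=\max(I,S^*S/n^2)^{-1/2}$ by functional calculus. It commutes with $S$, so

$$\|\bar Zg^i\|^2=\big\langle e^i,\bar Z^2(n^2I+S^*S)e^i\big\rangle\le2n^2\|e^i\|^2.$$

Thus $(\sqrt n\,w,\bar Z)$ is feasible in Step 6, and the algorithm is well defined. Since $\bar Z\preceq I$ and $S^*S=\operatorname{diag}(K^*K,KK^*)$, Lemma 4 gives

$$\frac k{14}\le\Phi(\sqrt n\,w,\bar Z)\le n+2\sum_j\log_+\frac{\sigma_j(K)}n.$$

If $n\ge\mathcal N(K)$, the right side is at most $3n$. The test can then fail only for $k\le42n$. ∎
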